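# The Sample-Size Cost of Extending Continuous-Mixture Identifiability Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generating-function accessibility, introduced by Powers and Xu, carries the identifiability of Gamma scale mixtures over to the Negative Binomial, Laplace, and many other kernels. We determine how much data this extension costs. For every kernel accessible from the Gamma family, with no regularity assumption, we find the exact asymptotic minimax Wasserstein risk for a bounded mixing distribution. An accuracy requiring $N$ Gamma observations requires $N^{\gamma+o(1)}$ observations from the new kernel, where $\gamma$ is determined by the spectrum of a convolution algebra. The exponent exceeds 1 unless the Gamma variable can be recovered exactly from a single observation. For symmetric kernels that are integer-valued or absolutely continuous, the sharp lower bound is $\gamma\ge 48\sqrt3/(25\sqrt5)\approx1.487$. We also construct a symmetric kernel with a continuous distribution function for which $\gamma=1$.

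## 1 Introduction

In the geosciences and in risk analysis, an intensity that varies from site to site is often observed only through its effects. One may record a number of storms, an aggregate loss, or a change in magnitude. Each choice gives a different kernel, although the object of interest, the mixing distribution, stays the same.

Powers and Xu (2025) relate such kernels by *generating-function (GF) accessibility*, a change of variable in the moment-generating function (MGF). They use it to pass identifiability from one kernel to another. Three of their four identifiable examples descend from the Gamma scale family, which is the case studied here.

Identifiability concerns unlimited data. It is natural to ask whether the criterion can be strengthened so that it also preserves the required sample size, perhaps up to a constant or logarithmic factor. We show that it cannot, except when the new observation determines the old one. In every other case the sample size must be raised to a power greater than 1, and we identify that power. General losses of information do not behave this way: erasing each observation with probability $1/2$ only doubles the number needed.

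The accessible kernels form an infinite-dimensional class. They need not be exponential families, and need not have densities or mass functions. We treat them all at once by placing their mixtures in a Hilbert space that is also a Banach algebra. Gelfand theory then divides the complex plane into two sets. One supplies unbiased estimators, and on the other the kernel continues analytically. The resulting upper and lower bounds match.

Section 2 describes the estimation problem, earlier work, and the classical tools used. Section 3 contains the main result and its corollaries. Section 4 evaluates the cost for specific kernels.

## 2 Estimating Identifiable Mixtures

### 2.1 Kernels Accessible from the Gamma Family

Let $X\mid\theta\sim\text{Gamma}(r,\theta)$, with fixed $r>0$, free $\theta>0$, density $f_\theta$, and MGF $(1-\theta s)^{-r}$. A kernel $Y\mid\beta$ is GF accessible from this family if
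$$\mathrm M_{Y\mid\eta(\theta)}(\xi(s))=\mathrm M_{X\mid\theta}(s),$$
where $\eta$ is a continuous one-to-one reparameterization and $\xi:[0,\epsilon_1)\to[0,\epsilon_2)$ is a continuous bijection not depending on $\theta$. We index both kernels by $\theta$, write $Q_\theta$ for the law of $Y\mid\theta$, and set $\phi=\xi^{-1}$. Thus
$$\mathrm M_{Y\mid\theta}(t)=(1-\theta\phi(t))^{-r}\qquad(0\le t<\epsilon_2,\ \theta\phi(t)<1).\tag{1}$$

The following representation is essentially known. For $r=1$, compare Klebanov, Maniya, and Melamed (1984).

**Lemma 1:** There is a Lévy process $L$, independent of $X$, such that $\ln\mathrm E[e^{tL_1}]=\phi(t)$ and $L_X$ has law $Q_\theta$.

**Proof:** The sum of $m$ independent variables with law $Q_{1/(rm)}$ has an MGF converging to $e^{\phi(t)}$ on $[0,\epsilon_2)$. Any vague subsequential limit has this MGF on $(0,\epsilon_2)$, and has mass 1 because $\phi(0+)=0$. It is infinitely divisible, being a limit of such sums. Take it as the law of $L_1$. Then $L_X$ satisfies (1), which determines its law. $\blacksquare$

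Conversely, every Lévy process whose cumulant function is finite and strictly increasing on some $[0,\epsilon)$ gives an accessible kernel. From now on $Y=L_X$, and $P_x$ is the law of $L_x$. We extend $\phi$ by $\mathrm E[e^{tL_x}]=e^{x\phi(t)}$, allowing the value $+\infty$ for real $t$.

### 2.2 Minimax Risk

Fix $b>0$. We observe $n$ independent draws from $Q_G=\int Q_\theta\,dG(\theta)$, where $G$ is an unknown distribution on $(0,b]$. The Wasserstein loss and the minimax risk are
$$W(\widehat G,G)=\int_0^b|\widehat G(\theta)-G(\theta)|\,d\theta,\qquad \mathcal R_n^Y=\inf_{\widehat G}\sup_G\mathrm E\big[W(\widehat G,G)\big],$$
where estimators take values among distributions on $[0,b]$. Requiring $G$ to have a density does not change the supremum, because $\theta\mapsto Q_\theta$ is continuous in total variation. Let $N_Y(\varepsilon)$ be the least $n$ with $\mathcal R_n^Y\le\varepsilon$, and define $N_X(\varepsilon)$ likewise for the Gamma kernel.

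Logarithmic rates for mixing distributions appear in Zhang (1995), Roueff and Rydén (2005), and Rebafka and Roueff (2010). The closest result to ours is that of Han, Miao, and Shen (2021, Theorems 2.1 and 2.2). They show that the Wasserstein risk has order $1/\ln n$ for a class of power-series kernels including the Negative Binomial. Their constants do not match, so their bounds determine $N_Y(\varepsilon)$ only up to an unspecified power.

Belomestny and Schoenmakers (2016) obtain rates for recovering the law of a random time from a Lévy process observed at that time. Teh and Polyanskiy (2023) compare Poisson and Gaussian mixtures through power inequalities in total variation. Sharp constants are known in additive deconvolution (e.g., Butucea and Tsybakov, 2008).

### 2.3 Harmonic Measure

Call a domain $D\subsetneq\mathbb C$ *admissible* if it is simply connected, is symmetric about the real axis, and contains $(0,b]$. Let $I=[a,b]$, with $a=0$ unless stated otherwise. Let $u_D(z)$ be the probability that planar Brownian motion started at $z$ meets the complement of $D$ before it meets $I$.

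This function is harmonic on $D\setminus I$. Away from the origin, it is continuous on the Riemann sphere, equal to 0 on $I$, and equal to 1 outside $D$. (See Ransford, 1995, for the potential theory used here.) Define
$$\sigma_D(\theta)=\Big(\frac{\partial}{\partial y}u_D(\theta+iy)\Big|_{y=0+}\Big)^{-1},\qquad \sigma^*(D)=\sup_{a<\theta<b}\sigma_D(\theta).$$
By reflection across $I$ and Harnack's theorem, monotone limits of such functions commute with this derivative. We need three further facts.

**Monotonicity.** If $D\subsetneq\widetilde D$ are admissible, then
$$\sigma_D<\sigma_{\widetilde D}\quad\text{on }(a,b).\tag{2}$$
Indeed, $u_D-u_{\widetilde D}$ is positive and harmonic on $D\setminus I$ and vanishes on $(a,b)$, so Hopf's lemma applies.

**Chebyshev coordinates.** Suppose $I\subset D$, and let $D\setminus I$ be conformally equivalent to $\{1<|w|<R\}$. There is a conformal map $\Phi$ of $D$ onto the ellipse $\{(w+w^{-1})/2:1\le|w|<R\}$, with $\Phi(I)=[-1,1]$ and $\Phi(a)=1$. To see this, map each domain symmetrically onto the unit disc so that its segment becomes $[0,c]$. The modulus $R$ determines $c$.

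Put $\vartheta(\tau)=\Phi^{-1}(\cos\tau)$, which increases from $a$ to $b$ on $[0,\pi]$, and let $\Lambda=\max\vartheta'$. Since $u_D=\ln|w|/\ln R$,
$$\sigma_D(\vartheta(\tau))=\vartheta'(\tau)\ln R,\qquad\sigma^*(D)=\Lambda\ln R.\tag{3}$$
With $T_k$ the Chebyshev polynomials, the functions $h_k=T_k\circ\Phi$ satisfy $h_k(\vartheta(\tau))=\cos k\tau$ and $|h_k|\le R^k$ on $D$.

**A reference disc.** Let $D_0=\{|z-b|<b\}=\{\operatorname{Re}(1/z)>1/(2b)\}$ and $a=0$. The sine function maps the strip $0<\operatorname{Re}\zeta<\pi/2$ conformally onto the right half-plane minus $[1,\infty)$. Hence
$$u_{D_0}(z)=1-\frac2\pi\operatorname{Re}\arcsin\Big(\frac{2b}z-1\Big),\qquad\sigma_{D_0}(\theta)=\frac\pi2\,\theta\sqrt{1-\theta/b}.\tag{4}$$
The maximum occurs at $\theta=2b/3$, and $\sigma^*(D_0)=\pi b/(3\sqrt3)$.

### 2.4 Approximation and Moment Inequalities

We use the following published results.

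- Let $B$ be the $2\pi$-periodic function equal to $(\pi-\tau)/2$ on $(0,2\pi)$. There is a real polynomial $B_K(\tau)=\sum_{1\le k<K}c_k\sin k\tau$ with $\int_{-\pi}^{\pi}|B-B_K|=\pi^2/(2K)$. In particular, $|c_k|\le\pi$. (This is due to Favard; see DeVore and Lorentz, 1993, Chapter 7.)
- Increasing rearrangement of a bounded function on an interval does not increase its $L^1$ distance from any nondecreasing function. (See Chernozhukov, Fernández-Val, and Galichon, 2009.)
- Independent, centered, real variables satisfy $\mathrm E|\sum Z_i|^p\le2\sum\mathrm E|Z_i|^p$ for $1\le p\le2$. (See von Bahr and Esseen, 1965.)

## 3 The Cost of Generating-Function Accessibility

### 3.1 Definition

The function $e^{ty}$ is useful in (1) because it turns sums into products. Other functions may do so almost surely, and these also carry information. The next definition adapts the generalized characters of Šreider (1950).

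**Definition 1:** Let $L'$ be an independent copy of $L$. A Borel function $\chi:\mathbb R\to\mathbb C$ with $\chi(0)=1$ is a *character* if:

(i) $\chi(L_x+L'_{x'})=\chi(L_x)\chi(L'_{x'})$ almost surely, for almost all $(x,x')$; and

(ii) $\mathrm E|\chi(L_x)|^2\le e^{x/b}$ for almost all $x$.

For a character, $m(x)=\mathrm E[\chi(L_x)]$ satisfies $m(x+x')=m(x)m(x')$ almost everywhere. Its Laplace transform therefore satisfies
$$\widehat m(q)-\widehat m(q')=(q'-q)\,\widehat m(q)\,\widehat m(q')$$
for large $q,q'$, and so equals $1/(q-s)$ or 0. Thus, almost everywhere, either $m(x)=e^{sx}$ or $m(x)=0$. In the first case $\operatorname{Re}s\le1/(2b)$ by (ii), and
$$\mathrm E[\chi(Y)\mid\theta]=(1-\theta s)^{-r},\qquad0<\theta\le b.\tag{5}$$
In the second case we set $s=\infty$.

**Definition 2:** The *spectrum* $S$ of the kernel is the set of all values $s$ arising from characters. Its *domain* $D$ is the component of $\{z:1/z\notin S\}$ containing $D_0$.

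Neither set depends on $r$. Equation (5) gives the statistical meaning of $S$. To interpret $D$, put $r_0=\min(r,1)$ and
$$w(x)=e^{-x/b}x^{r_0-1}(1+x)^{-1-r_0},\qquad\Pi_0=\int_0^\infty w(x)P_x\,dx,\qquad\Pi=\delta_0+\Pi_0.$$
Let $\mathcal H$ be the Hilbert space of complex measures $\nu\ll\Pi$ with $\|\nu\|^2=\int|d\nu/d\Pi|^2\,d\Pi<\infty$.

**Lemma 2:** The domain $D$ is admissible, and the map $\theta\mapsto Q_\theta$ extends from $(0,b]$ to a holomorphic map $D\to\mathcal H$.

**Proof:** We first show that $\mathcal H$ is an algebra. The use of a weight dominating its own convolution square is classical (Wermer, 1954; Chover, Ney, and Wainger, 1973).

The function $w_0(x)=e^{x/b}w(x)$ is decreasing, has integral $1/r_0$, and satisfies $w_0(x/2)\le4w_0(x)$. Splitting the convolution integral at $x/2$ gives $w*w\le(8/r_0)w$. Hence $\Pi*\Pi\le C\Pi$. By the Cauchy–Schwarz inequality, for $\mu,\nu\in\mathcal H$ and $\psi\in L^2(\Pi)$,
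$$\Big|\int\psi\,d(\mu*\nu)\Big|\le\|\mu\|\|\nu\|\Big(\int|\psi|^2\,d(\Pi*\Pi)\Big)^{1/2}\le\sqrt C\,\|\mu\|\|\nu\|\|\psi\|_{L^2(\Pi)}.$$
Under an equivalent norm, $\mathcal H$ is therefore a commutative Banach algebra with unit $\delta_0$.

Every character defines a multiplicative functional $\nu\mapsto\int\chi\,d\nu$. Conversely, a nonzero multiplicative functional is continuous, so it has this form for some $\chi\in L^2(\Pi)$. Multiplicativity gives $\chi(0)=1$ and $\chi(y+y')=\chi(y)\chi(y')$ for $\Pi\otimes\Pi$-almost all $(y,y')$, which implies (i). The argument following Definition 1 then shows that $\mathrm E|\chi(L_x)|^2$ is almost everywhere 0 or $e^{vx}$. Integrability against $w$ forces $v\le1/b$, which is (ii). The multiplicative functionals are thus exactly the characters.

The Cauchy–Schwarz inequality also gives $\|\int f(x)P_x\,dx\|^2\le\int|f|^2/w$. Consequently $\mathcal H$ contains $Q_b$ and
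$$V=\int_0^\infty b^{-1}e^{-x/b}P_x\,dx.$$
By Gelfand's theorem, the spectrum of $V$ is $\{(1-bs)^{-1}:s\in S\}$. So $S$ is compact in the Riemann sphere.

If $S$ were disconnected, the holomorphic functional calculus would give an idempotent in $\mathcal H$ other than 0 and $\delta_0$. Its Fourier transform would be a nonconstant continuous function from $\mathbb R$ to $\{0,1\}$, which is impossible. So $S$ is connected. It is also invariant under conjugation, and contains the values $\phi(i\omega)$, $\omega\in\mathbb R$, which include 0 and are not all 0. It follows that $D$ is admissible.

Finally, let $A(z)=V+(z/b)(\delta_0-V)$. A character sends $A(z)$ to $(1-zs)/(1-bs)$, or to $z/b$ if $s=\infty$. These values are nonzero for $z\in D$, so $A(z)$ is invertible there. Since $D$ is simply connected,
$$z\longmapsto Q_b*\exp\Big(-r\int_b^zA'(\zeta)*A(\zeta)^{-1}\,d\zeta\Big)$$
is a holomorphic map into $\mathcal H$. At $z=\theta\in(0,b]$ its Fourier transform is $(1-\theta\phi(i\omega))^{-r}$, so it equals $Q_\theta$. $\blacksquare$

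### 3.2 Main Result

The domain $D$ determines the minimax risk, including its leading constant.

**Theorem 1:** For every kernel that is GF accessible from $\text{Gamma}(r,\theta)$,
$$\mathcal R_n^Y=\frac{\pi\sigma^*(D)+o(1)}{\ln n}.$$
For the Gamma kernel itself, the constant is $\pi^2b/(3\sqrt3)$. Consequently, as $\varepsilon\to0$,
$$N_Y(\varepsilon)=N_X(\varepsilon)^{\gamma+o(1)},\qquad\gamma=\frac{\sigma^*(D)}{\sigma^*(D_0)}\in[1,\infty).\tag{6}$$

**Proof:** Fix $\delta\in(0,1/6)$. Constants denoted by $C$ do not depend on $n$, $K$, or $k$.

*Lower bound.* We use two interlacing distributions with matching moments, a device also found in Kong and Valiant (2017). Fix $a\in(0,b)$ and take Chebyshev coordinates for $D$ and $[a,b]$. Choose an even trigonometric polynomial $\rho\ge0$, of some degree $d$, with
$$\frac1\pi\int_0^\pi\rho=1,\qquad\frac1\pi\int_0^\pi\rho\,\vartheta'\ge(1-\delta)\Lambda.$$
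A symmetrized Fejér kernel centered at a maximum of $\vartheta'$ will do.

For $K>d$, let $\tau_j=j\pi/K$, $-K<j\le K$. Let $G_+$ place mass $\rho(\tau_j)/K$ at $\vartheta(\tau_j)$ for each even $j$, and let $G_-$ do so for each odd $j$. Averaging over $K$ equally spaced points integrates trigonometric polynomials of degree below $K$ exactly. Hence $G_\pm$ are probability distributions, and
$$\int h_k\,dG_+=\int h_k\,dG_-\qquad(k<K-d).\tag{7}$$

For $0\le j<K$, the difference of their distribution functions on $(\vartheta(\tau_j),\vartheta(\tau_{j+1}))$ is
$$\frac1K\sum_{|l|\le j}(-1)^l\rho(\tau_l)=\frac{(-1)^j\rho(\tau_j)}K+\frac1K\sum_{l=0}^{j-1}(-1)^l\big[\rho(\tau_l)-\rho(\tau_{l+1})\big].$$
Pairing consecutive terms produces second differences, so the last sum is $O(1/K)$ uniformly in $j$. Therefore
$$W(G_+,G_-)=\frac{1+o(1)}K\int_0^\pi\rho\,\vartheta'.\tag{8}$$

Fix $R_1\in(1,R)$. By Lemma 2 and Cauchy's estimates, $Q_\theta=\sum_k\nu_kh_k(\theta)$ on $[a,b]$, with $\nu_k\in\mathcal H$ and $\|\nu_k\|\le CR_1^{-k}$. By (7),
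$$\|Q_{G_+}-Q_{G_-}\|\le CR_1^{-K}.$$

Now set $H_\pm=(1-\delta)G_\pm+\delta\,\text{Uniform}(0,b)$. Under uniform mixing, $X$ has density
$$\frac1{b\,\Gamma(r)}\int_{x/b}^\infty v^{r-2}e^{-v}\,dv.$$
Comparison at 0 and at $\infty$ shows that this is at least $cw(x)$ for some $c>0$. Thus $Q_{H_-}\ge c\delta\,\Pi_0$. The extra atom in $\Pi$ is harmless: either $\Pi_0\{0\}>0$ and $\Pi\le C\Pi_0$, or no mixture has mass at 0. The chi-square divergence of $Q_{H_+}$ from $Q_{H_-}$ is therefore at most $CR_1^{-2K}$.

Take $K=\lceil(1+\delta)\ln n/(2\ln R_1)\rceil$. The divergence is then $o(1/n)$, so the total variation distance between the two laws of the sample tends to 0. Le Cam's two-point inequality gives $\mathcal R_n^Y\ge(\tfrac12-o(1))W(H_+,H_-)$. By (8),
$$\liminf_{n\to\infty}\mathcal R_n^Y\ln n\ge\frac{(1-\delta)^2}{1+\delta}\,\pi\Lambda\ln R_1.$$
Let $\delta\downarrow0$ and $R_1\uparrow R$, and apply (3). Finally let $a\downarrow0$. The harmonic measures for $[a,b]$ decrease to the one for $[0,b]$, so the corresponding functions $\sigma_D$ increase to the one for $[0,b]$. This gives the lower bound $\pi\sigma^*(D)$.

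*Upper bound.* For a complex measure $\mu$ on $[0,b]$, let $\|\mu\|_1$ be its total variation norm, and put
$$\|\mu\|_S=\sup_{s\in S\setminus\{\infty\}}\Big|\int(1-\theta s)^{-r}\,d\mu(\theta)\Big|.$$
The Appendix constructs an admissible domain $D'\supset[0,b]$ with $\sigma^*(D')\le\sigma^*(D)+\delta$ such that
$$\Big|\int h\,d\mu\Big|\le C\|\mu\|_S^{1-2\delta}\|\mu\|_1^{2\delta}\tag{9}$$
for every $\mu$ and every holomorphic $h$ on $D'$ with $|h|\le1$.

We turn (9) into an estimator by duality, in the spirit of Polyanskiy, Suresh, and Wu (2017). Its right side is at most $Cn^\delta\|\mu\|_S+Cn^{\delta-1/2}\|\mu\|_1$. The Hahn–Banach separation theorem in $C[0,b]$ therefore gives finitely many $s_j\in S\setminus\{\infty\}$ and coefficients $\lambda_j$ with
$$\sum_j|\lambda_j|\le Cn^\delta,\qquad\sup_{0\le\theta\le b}\Big|h(\theta)-\sum_j\lambda_j(1-\theta s_j)^{-r}\Big|\le2Cn^{\delta-1/2}.$$

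Choose a character $\chi_j$ for each $s_j$, and let $1/p=1/2+\delta$. Condition (ii) and Jensen's inequality give $\mathrm E|\chi_j(Y)|^p\le(1-p/2)^{-r}$ for every $G$. By (5) and the von Bahr–Esseen inequality, the sample mean of $\sum_j\lambda_j\chi_j(Y)$ estimates $\int h\,dG$ with mean absolute error at most $Cn^{2\delta-1/2}$, uniformly in $G$ and $h$.

Now take Chebyshev coordinates for $D'$ and $[0,b]$. Applying this construction to $R^{-k}h_k$ and taking real parts gives estimators $\widehat m_k$ of $m_k=\int h_k\,dG$ with
$$\mathrm E|\widehat m_k-m_k|\le CR^kn^{2\delta-1/2}.$$
For almost all $\tau\in(0,\pi)$, given $\tau'\in[0,\pi]$,
$$\mathbf 1\{\tau'\le\tau\}=\frac{\tau+B(\tau-\tau')+B(\tau+\tau')}\pi.$$
Replacing $B$ by $B_K$ changes the right side by at most $\pi/(2K)$ in $L^1((0,\pi),d\tau)$. Integrate over the law of $\tau'=\vartheta^{-1}(\theta)$ under $G$, and recall that $\vartheta'\le\Lambda$. The estimator
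$$\widetilde G(\vartheta(\tau))=\frac\tau\pi+\frac2\pi\sum_{1\le k<K}c_k\widehat m_k\sin k\tau$$
then satisfies
$$\mathrm E\int_0^b|\widetilde G-G|\le\frac{\pi\Lambda}{2K}+CR^Kn^{2\delta-1/2}.$$
Truncation to $[0,1]$ and increasing rearrangement turn $\widetilde G$ into a distribution function without increasing this error. With $K=\lfloor(\tfrac12-3\delta)\ln n/\ln R\rfloor$, the second term is $O(n^{-\delta})$. By (3),
$$\limsup_{n\to\infty}\mathcal R_n^Y\ln n\le\frac{\pi\sigma^*(D')}{1-6\delta}.$$
This is finite, so the lower bound shows that $\sigma^*(D)$ is finite. Letting $\delta\downarrow0$ proves the asymptotic formula.

For the Gamma kernel, $L_x=x$, and every $e^{sy}$ with $\operatorname{Re}s\le1/(2b)$ is a character. Its domain is therefore $D_0$. Since $\ln N_Y(\varepsilon)\sim\pi\sigma^*(D)/\varepsilon$ and $D\supseteq D_0$ for every kernel, (6) follows. $\blacksquare$

### 3.3 Special Case: Kernels with No Cost

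The next result shows that a kernel with $\gamma=1$ loses no information at all.

**Corollary 1:** The exponent $\gamma$ equals 1 if and only if $X$ is almost surely a measurable function of $Y=L_X$. Thus either $N_Y(\varepsilon)=N_X(\varepsilon)$ for every $\varepsilon$, or there is a $c>0$ such that $N_Y(\varepsilon)\ge N_X(\varepsilon)^{1+c}$ for all small $\varepsilon$.

**Proof:** If $X$ is a function of $Y$, then each variable can be generated from the other without knowledge of $\theta$. Randomization does not help under the convex loss $W$, so the minimax risks coincide.

Conversely, suppose $\gamma=1$. Applying (2) at $\theta=2b/3$ shows that $D=D_0$. Then $2b\in\partial D$, so $1/(2b)\in S$. Some character therefore satisfies
$$\mathrm E[\chi(L_x)]=e^{x/(2b)},\qquad\mathrm E|\chi(L_x)|^2\le e^{x/b}$$
for almost all $x$. Its variance is zero, and so $X=2b\ln|\chi(Y)|$ almost surely. $\blacksquare$

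### 3.4 Special Case: Integer-Valued and Absolutely Continuous Kernels

Call a kernel *regular* if $Q_b$ is either supported on $\mathbb Z$ or absolutely continuous apart from a possible atom at 0. For these kernels, the spectrum can be read directly from $\phi$.

**Corollary 2:** For a regular kernel, $S$ is the closure in the Riemann sphere of
$$\{\phi(t):t\in\mathbb C,\ \phi(2\operatorname{Re}t)\le1/b\}.\tag{10}$$
Moreover, $\gamma>1$ unless $\xi$ is linear.

**Proof:** We show that every character agrees $\Pi$-almost everywhere with $\mathbf 1_{\{0\}}$ or with some $e^{ty}$.

In the integer-valued case, $\chi$ is multiplicative on the support of $\Pi$, which is a subsemigroup of $\mathbb Z$. Suppose $\chi(y_0)\ne0$ at a nonzero point $y_0$ of the support. For any other nonzero point $y$, the integers $|y_0|y$ and $|y|y_0$ are equal or opposite, so $\chi(y)\ne0$. Hence $\chi$ extends to a homomorphism on a cyclic group, and is an exponential.

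In the other case, $\Pi$ restricted to $\mathbb R\setminus\{0\}$ is equivalent to Lebesgue measure on a Borel set. Let $Z$ be the part of this set where $\chi\ne0$. If $Z$ is null, then $\chi=\mathbf 1_{\{0\}}$. Otherwise, $U=\{\mathbf 1_Z*\mathbf 1_Z>0\}$ is nonempty and open. Multiplicativity and $\Pi*\Pi\ll\Pi$ show that $U\setminus Z$ is null. Therefore $U+U\subset U$, and $U$ contains a half-line.

For bounded sets $Z'\subset Z$ on which $\chi$ is bounded,
$$\chi\cdot(\mathbf 1_{Z'}*\mathbf 1_{Z'})=(\chi\mathbf 1_{Z'})*(\chi\mathbf 1_{Z'})\quad\text{almost everywhere}.$$
Both convolutions are continuous. Letting $Z'\uparrow Z$ shows that $\chi$ has a continuous version on $U$. On the half-line, this version is a nonzero continuous solution of Cauchy's exponential equation, so it equals $e^{ty}$. Using $\chi(y)\chi(y')=\chi(y+y')$ with $y'$ far along the half-line gives $\chi(y)=e^{ty}$ for $\Pi$-almost all $y$.

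The function $e^{ty}$ satisfies (ii) exactly when $\phi(2\operatorname{Re}t)\le1/b$, and it contributes $s=\phi(t)$. The function $\mathbf 1_{\{0\}}$ contributes at most one further point. That point lies in the closure of (10), because $S$ is connected.

If $\gamma=1$, the character in Corollary 1 must be an exponential, so $(\operatorname{Re}t)L_x=x/(2b)$. Then $L$ is a deterministic drift and $\xi$ is linear. $\blacksquare$

Symmetric kernels, which are used to model increments, obey a uniform lower bound.

**Corollary 3:** For every regular kernel that is symmetric about 0, and all $r$ and $b$,
$$\gamma\ge\frac{48\sqrt3}{25\sqrt5}=1.487\ldots$$
Equality holds if and only if $\xi(s)$ is a multiple of $\sqrt s$.

**Proof:** The process $L$ is symmetric, so $\phi(t)=ct^2+\int(\cosh ty-1)\,\nu(dy)$, where $c\ge0$ and $\nu$ is its Lévy measure. For $t=\alpha+i\omega$,
$$|t^2|+\operatorname{Re}t^2=2\alpha^2,\qquad|\cosh t-1|+\operatorname{Re}(\cosh t-1)=(\cosh\alpha-1)(1+\cos\omega).$$
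Also, $\cosh2\alpha-1\ge4(\cosh\alpha-1)$, strictly for $\alpha\ne0$. For $t$ as in (10), the triangle inequality gives
$$|\phi(t)|+\operatorname{Re}\phi(t)\le2\phi(\alpha)\le\tfrac12\phi(2\alpha)\le\frac1{2b}.\tag{11}$$
Thus $S$ lies in the closure of the parabolic region $\{|s|+\operatorname{Re}s\le1/(2b)\}$. This closure is exactly the spectrum when $\nu=0$. Subsection 4.2 shows that $\gamma$ then has the stated value, and that $\sigma_D$ attains its maximum inside $(0,b)$.

Suppose $\nu\ne0$. The permitted values of $\alpha$ form a compact interval $[-\alpha_*,\alpha_*]$ with $\alpha_*>0$. The middle inequality in (11) is strict at $\alpha_*$, so $1/(4b)\notin S$. The domain is then strictly larger than for $\nu=0$, and (2) gives strict inequality. $\blacksquare$

## 4 Examples

The first three examples are extensions made by Powers and Xu (2025, Subsections 4.2–4.4). The fourth is an aggregate-loss model. The fifth shows that regularity cannot be dropped from Corollaries 2 and 3.

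### 4.1 Gamma$(r,\theta)$ → Negative Binomial$(r,p)$

Here $\phi(t)=e^t-1$ and $\theta=p/(1-p)$. Put $q=b/(1+b)$. By (10), $S=\{|1+s|\le q^{-1/2}\}$. In the coordinate $p$, the domain is $\{|p|<\sqrt q\}$ and the parameter interval is $[0,q]$.

The differential $dp/\sqrt{p(p-q)(1-p)}$ is imaginary along $[0,q]$ and along $|p|=\sqrt q$, and is real along the rest of the diameter. The harmonic measure is therefore a multiple of the real part of its integral from $q$. This gives
$$\sigma_D(\theta)=\kappa(q)\sqrt{p(q-p)(1-p)}\,\Big|\frac{d\theta}{dp}\Big|,\tag{12}$$
where
$$\kappa(q)=\int_q^{\sqrt q}\frac{dp}{\sqrt{p(p-q)(1-p)}}=\int_0^{\pi/2}\frac{d\tau}{\sqrt{1-(1-q)\sin^2\tau}}.$$
Hence
$$\gamma=\frac{3\sqrt3}\pi\,\kappa(q)\max_{0\le v\le1}\sqrt{\frac{v(1-v)(1+bv)}{1+b}}.$$
For $b=1$, $\gamma\approx1.35$. The exponent is continuous in $b$, tends to 1 as $b\to\infty$, and tends to infinity as $b\to0$. Every cost in $(1,\infty)$ therefore occurs, and counts of rare events are the most expensive.

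### 4.2 Exponential$(\theta)$ → Laplace$(0,\varsigma)$

Here $\phi(t)=t^2$ and $\theta=\varsigma^2$. The calculation is the same for any $r$ and any positive multiple of $t^2$. By (10), the square root maps $D$ onto the disc $\{|\varsigma-\sqrt b|<\sqrt b\}$. Equation (4) gives
$$\sigma_D(\theta)=\pi\theta\sqrt{1-\sqrt{\theta/b}}.$$
The maximum occurs at $\theta=16b/25$, so
$$\mathcal R_n^Y\sim\frac{16\pi^2b}{25\sqrt5\,\ln n},\qquad\gamma=\frac{48\sqrt3}{25\sqrt5}.$$
This is the cost of recording the difference of two Exponential magnitudes with a common scale in place of one such magnitude.

### 4.3 Laplace$(0,\varsigma)$ → Discrete Laplace$(p)$

Relative to the Exponential kernel, $\phi(t)=\cosh t-1$ and $\theta=2p/(1-p)^2$. Define $q\in(0,1)$ by $b=2q/(1-q)^2$. Since $1+1/\theta=(p+p^{-1})/2$, equation (10) again gives the domain $\{|p|<\sqrt q\}$.

Formula (12) applies with $d\theta/dp=2(1+p)/(1-p)^3$. For $b=1$ it gives $\gamma\approx1.72$. Passing from Laplace to Discrete Laplace increments therefore raises the required sample size to a further power of about $1.16$.

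### 4.4 Gamma$(r,\theta)$ → Compound Negative Binomial

Give each event in Subsection 4.1 an independent Exponential magnitude with mean 1, and record only the total. Then $\phi(t)=t/(1-t)$, and (10) gives $D=\{|z-b|<1+b\}$.

Formula (12) applies in the coordinate $p=b(b-\theta)/(1+b)^2$, with $q=b^2/(1+b)^2$. For $b=1$, recording total losses in place of counts increases $\gamma$ from about $1.35$ to about $1.67$.

### 4.5 Gamma$(r,\theta)$ → A Symmetric Kernel with No Cost

Let
$$\phi(t)=\sum_{j\ge1}\big(\cosh(t/j!)-1\big),\qquad Y=\sum_{j\ge1}\frac{Z_j}{j!}.$$
Given $X$, the $Z_j$ are independent, and each is the difference of two independent $\text{Poisson}(X/2)$ variables. This kernel is GF accessible and symmetric. Its distribution function is continuous because its Lévy measure is infinite.

By the Borel–Cantelli lemma, almost surely $|Z_j|<j/4$ for all large $j$. For such $j$,
$$\sum_{l>j}|Z_l|\frac{j!}{l!}<\frac14\Big(1+\frac1{j+1}+\cdots\Big)<\frac12,\qquad\sum_{l\le j}Z_l\frac{j!}{l!}\equiv Z_j\pmod j.$$
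Thus $Z_j$ is the residue of least absolute value, modulo $j$, of the integer nearest to $j!\,Y$. Since $\mathrm E[Z_j^2\mid X]=X$, the averages of the squares of these residues converge almost surely to $X$. Corollary 1 gives $\gamma=1$.

If (10) described the spectrum, inequality (11) would force $\gamma>1.487$. The characters other than exponentials are therefore essential to Theorem 1. Their presence is a statistical counterpart of the phenomenon of Wiener and Pitt (1938), in which the spectrum of a measure exceeds the closed range of its Fourier transform. Lacunary series are the classical source of such examples.

## 5 Conclusion

For kernels accessible from the Gamma family, GF accessibility preserves the order $1/\ln n$ of the minimax risk. It preserves the required sample size only when the new observation determines the Gamma variable. Otherwise the sample size is raised to the power $\gamma>1$ in (6), which can be arbitrarily large. Among regular symmetric kernels, the square-root map used by Powers and Xu has the smallest cost.

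These conclusions are asymptotic and concern the worst case over bounded mixing distributions. We have not determined the cost of extensions from other scale families, since Lemma 2 uses the particular form of the Gamma MGF.

## Appendix

We construct the domain $D'$ and prove (9). Write $u=u_D$ and
$$F_r(s)=\int(1-\theta s)^{-r}\,d\mu(\theta),\qquad F_1(s)=\int(1-\theta s)^{-1}\,d\mu(\theta).$$
Both functions are holomorphic on $\mathbb C\setminus[1/b,\infty)$. In the Riemann sphere, let $O=\{z\ne0:u(z)>1-\delta\}$, and let $E$ be its complement. Then $O$ is open, $\infty\in O$, and $[0,b]\subset E\subset D\cup\{0\}$.

**Step 1: $O$ is a simply connected domain.** If $0\in D$, Chebyshev coordinates show that $O\cap D$ and $E\cap D$ are connected. If $0\notin D$, then $D\cap\mathbb R$ is an interval with left endpoint 0. A symmetric conformal map then takes $(D,(0,b])$ onto $(D_0,(0,b])$, and (4) gives the same conclusion.

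It follows that $E$ is connected. A component of $O$ missing $D$ would have $u=1$ throughout. By continuity it could have no boundary point except 0, which is impossible. So $O$ is connected and has a connected complement.

**Step 2: A bound for $F_r$.** We have $u\le u_{D_0}$. By (4), the points $s=1/z$ with $u(z)\ge\delta$ avoid an open sector about the positive real direction whose vertex lies in $(0,1/b)$. For these points, $|1-\theta s|\ge c>0$ for all $\theta\in[0,b]$. Hence $|F_r(1/z)|\le C\|\mu\|_1$ there, and in particular $\|\mu\|_S\le C\|\mu\|_1$.

On the open set $\{z\ne0:u(z)>\delta,\ 1/z\notin S\}$, the function $u$ is harmonic. Therefore
$$\ln|F_r(1/z)|-\frac{u(z)-\delta}{1-\delta}\ln\|\mu\|_S-\frac{1-u(z)}{1-\delta}\ln(C\|\mu\|_1)$$
is subharmonic and bounded above. (If $\|\mu\|_S=0$, replace it by a positive number tending to 0.) Its boundary values are at most 0, except possibly at the origin. The extended maximum principle allows one exceptional point, so the function is at most 0 throughout. Together with the definition of $\|\mu\|_S$, this gives
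$$|F_r(1/z)|\le C\|\mu\|_S^{1-2\delta}\|\mu\|_1^{2\delta},\qquad z\in O.\tag{A1}$$

**Step 3: A bound for $F_1$.** Let $F^\sharp(s)=rF_r(s)+sF_r'(s)$. Comparing Taylor coefficients gives, near 0,
$$F_1(s)=\int_0^1(1-v)^{r-1}F^\sharp(vs)\,dv.$$
Let $g$ map the unit disc conformally onto $\{1/z:z\in O\}$, with $g(0)=0$. Since $g$ is univalent,
$$J(v,\zeta)=\frac{g(\zeta)-g(v\zeta)}{(1-v)g(\zeta)}$$
extends to a continuous, zero-free function on $[0,1]\times\{|\zeta|<1\}$. It is holomorphic in $\zeta$, and $J(v,0)=1$, which fixes a branch of $J^{r-1}$. For small $\zeta$, deforming the segment from 0 to $g(\zeta)$ into the path $v\mapsto g(v\zeta)$ gives
$$F_1(g(\zeta))=\int_0^1(1-v)^{r-1}J(v,\zeta)^{r-1}F^\sharp(g(v\zeta))\,\frac{\zeta g'(v\zeta)}{g(\zeta)}\,dv.$$
Both sides are holomorphic in the disc, so the identity holds throughout it. By Cauchy's estimates, (A1) also holds for $F_1$ on each compact subset of $O$, with a constant depending on that subset but not on $\mu$.

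**Step 4: Choice of $D'$.** For $0<\varrho<1$, let $D_\varrho$ be the interior of the Jordan curve $\{1/g(\zeta):|\zeta|=\varrho\}$. These admissible domains contain $[0,b]$ and decrease to $E$ as $\varrho\uparrow1$.

Brownian motion almost surely avoids the origin. A path that leaves $D$ before meeting $[0,b]$ therefore also leaves $E$, and hence some $D_\varrho$, before meeting $[0,b]$. Thus the increasing limit of $u_{D_\varrho}$ is at least $u$. Each point of $(0,b)$ is interior to $E$, so the functions $\sigma_{D_\varrho}$ decrease there to a limit that is at most $\sigma_D$.

By (3), each $\sigma_{D_\varrho}$ extends continuously to $[0,b]$ and vanishes at the endpoints. The nested compact sets $\{\sigma_{D_\varrho}\ge\sigma^*(D)+\delta\}$ have empty intersection, so one of them is empty. Take the corresponding $D_\varrho$ as $D'$.

Finally, fix $\varrho'\in(\varrho,1)$. For $h$ holomorphic on $D'$, Cauchy's formula gives
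$$\int h\,d\mu=\frac1{2\pi i}\oint_{\partial D_{\varrho'}}h(z)F_1(1/z)\,\frac{dz}z.$$
The contour is a compact subset of $O$, so Step 3 proves (9). $\blacksquare$
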